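\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathcal R}
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bh}{\mathbf h}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Workload Bounds Are Nearly Tight for Scheduling\\ in Parallel-Server Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which mean queue lengths can be combined with which assignment rates in a multi-class, parallel-server system. Any prices on job classes and servers define a one-dimensional workload, and with it a lower bound of Kingman's type. We prove that these bounds are, up to a polylogarithmic factor, the only obstruction. The factor depends on the size of the system and the range of its parameters, but not on the load. The description holds class by class when the service rates of each server are within a factor of two. For arbitrary rates it holds for the total queue length, and class by class once one job is added to each target. It yields a polynomial-time, purely multiplicative, polylogarithmic approximation of the minimum mean response time in every such system. For unknown bilinear rewards, we obtain regret with leading term $\tilde O(d\sqrt{JT})$ against the best dynamic policy under a given holding-cost budget, where $d$ is the feature dimension, $J$ the number of servers and $T$ the horizon.
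\end{abstract}

\begin{IEEEkeywords}
Scheduling, Parallel-Server Queues, Achievable Region, Approximation Algorithms, Online Learning.
\end{IEEEkeywords}

\section{Introduction}

This paper studies the assignment of heterogeneous jobs to heterogeneous servers, as it arises in computing clusters, call centers and model-serving platforms. The choice of a server affects both the speed of service and its value. A scheduler that waits for valuable assignments pays in queue length, and it must also decide which classes bear that cost.

Kim and Vojnovi\'c \cite{kv}, building on Hsu et al.\ \cite{hsu}, analyze this tradeoff when the rewards are bilinear and unknown. Their weighted proportionally fair algorithm has regret and holding cost of order $\sqrt T$, up to logarithms. Such a guarantee describes one algorithm against a fluid benchmark that ignores queues. It does not say how much holding cost a given system needs in order to earn a given reward, or how to schedule at that cost. Even without rewards, this is the classical optimal control problem for parallel servers. Conservation laws solve it for one server, and heavy-traffic theory solves it asymptotically when there is one bottleneck.

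We solve it approximately, at every load and with any number of bottlenecks. The answer is simplest when service rates depend only on the server. For a set $S$ of classes and servers, let $\mathrm{cut}(S)$ be the rate of jobs crossing the boundary of $S$ plus the idle capacity inside $S$. Up to a polylogarithmic factor, target mean queue lengths can be met if and only if they cover the jobs in service and
\[
1+\text{(mean number of jobs in $S$)}\ \gtrsim\ \frac{\text{arrival rate of $S$}}{\mathrm{cut}(S)}\qquad\text{for every }S.
\]
For general service rates, prices take the place of sets.

\subsection{Summary of Contributions}

Let $\Gamma$ bound the numbers of classes and servers, the reciprocal rates, and the spread of the costs or targets. It does not involve the distance to capacity.

\begin{itemize}
\item We give explicit workload inequalities that every policy satisfies, even one that knows all future arrivals (Theorem~\ref{thm:nec}). Our main result is the converse: an online policy realizes any solution of these inequalities up to a polylogarithmic factor in $\Gamma$ (Theorem~\ref{thm:suf}).
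\item We compute in polynomial time a policy whose mean response time is within a factor $O(\log^8\Gamma)$ of optimal, for arbitrary service rates. The guarantee has no additive term and uses no extra speed. It extends to the reward--holding-cost tradeoff, and in the equal-rate setting of \cite{kv} it covers all holding costs (Theorem~\ref{thm:opt}).
\item We learn bilinear rewards with square-root regret against the best dynamic policy under a holding-cost budget (Theorem~\ref{thm:learn}).
\end{itemize}

\subsection{Related Work}

The mean delays achievable at a single server are described exactly by conservation laws \cite{cm}. For networks, linear and convex relaxations of the achievable region give lower bounds \cite{bpt,kk}, and for identical parallel servers they give additive guarantees for index policies \cite{gn}. Cuts and workloads are central to heavy-traffic theory \cite{kl,hl}, which supplies asymptotically optimal policies under complete resource pooling \cite{bw,ak,xie}. Without pooling, \cite{vm} analyzes MaxWeight in heavy traffic and \cite{aghs} computes policies numerically from a diffusion model. For adversarial arrivals, competitive algorithms on unrelated machines use faster servers than their benchmark \cite{agk}. We know of no published polylogarithmic approximation ratio for general parallel-server queues that holds at every load.

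The closest work in method is that of Bansal and Feldheim \cite{bf}. They use R\"acke's decomposition \cite{racke} to balance balls on a regular graph within a polylogarithmic factor of a cut bound. Okechukwu \cite{oke} sharpens the bounds for that process and compares the optimum with a workload scale. Our setting adds random service, unrelated rates, class-dependent targets and prescribed assignment rates. Cuts then no longer suffice, and we apply tree embeddings to the directions of vector-valued prices.

Several other tools are borrowed. Affine feedback on past disturbances is standard in control \cite{gkm}, as is geometric grouping of jobs in dispatching \cite{aa}. Our optimization follows the round-or-cut method \cite{carr}. The learning rule combines the log-determinant barrier of \cite{fgmz} with the epoch analysis of \cite{slx}.

\subsection{Organization of the Paper}

Section~\ref{sec:pf} defines the model. Section~\ref{sec:alg} gives the inequalities, the algorithm and its guarantees. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:conc} concludes. The proofs are in the appendix.

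\section{Problem Formulation}\label{sec:pf}

\subsection{System Assumptions}

There are classes $\I=\{1,\dots,I\}$, servers $\J=\{1,\dots,J\}$, and a set $\mathcal E\subseteq\I\times\J$ of permitted \emph{activities}. Time is discrete and the system starts empty. At most one job arrives per slot. Independently across slots, it is of class $i$ with probability $\lambda_i>0$, where $\sum_i\lambda_i\le1/2$.

In each slot the scheduler matches waiting jobs to servers, with preemption allowed. A class-$i$ job on server $j$ completes with probability $\mu_{ij}\in(0,1]$, independently of everything else. Let $X_{ij}(t)$ indicate this assignment, and let $X_{0j}(t)$ indicate that $j$ is idle. With arrivals $A_i(t)$ and departures $D_i(t)$, the number of class-$i$ jobs in the system obeys $Q_i(t+1)=Q_i(t)-D_i(t)+A_i(t)$.

Policies may randomize, and they know $\lambda$ and $\mu$. An \emph{online} policy sees only the past. A \emph{clairvoyant} policy also sees the entire arrival sequence, but not future completions.

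\subsection{Regret and Holding Costs}

A policy \emph{achieves} the pair $(x,q)$ if this pair is a finite limit point of $T^{-1}\sum_{t\le T}\E[(X(t),Q(t))]$. We write $\bar Q_i=\limsup_TT^{-1}\sum_{t\le T}\E[Q_i(t)]$. The \emph{holding cost} is $c\cdot\bar Q$. By Little's law, equal costs $c_i$ correspond to mean response time.

Each assignment $(i,j)$ earns $r_{ij}\in[-1,1]$ plus independent $1$-sub-Gaussian noise. For a budget $B$, put
\[
r^*(B)=\sup\{r\cdot x:\ (x,q)\text{ is achieved by a clairvoyant policy},\ c\cdot q\le B\}.
\]
We call $B$ \emph{attainable} if this set is nonempty. The \emph{regret} is $R_B(T)=Tr^*(B)-\sum_{t\le T}\E[r\cdot X(t)]$. For learning we use the bilinear model of \cite{kv}, written as $r_{ij}=\phi_{ij}^\top\theta$. Here $\phi_{ij}=\mathrm{vec}(u_iv_j^\top)\in\mathbb R^{d^2}$ is known, $\theta$ is unknown, and both have norm at most one.

\subsection{Additional Assumptions and Notation}

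Throughout, $\Gamma$ is any number with
\[
\Gamma\ge\max\{1000,\ I,\ J,\ \max_i1/\lambda_i,\ \max_{(i,j)\in\mathcal E}1/\mu_{ij}\}.
\]
All constants in $O(\cdot)$ are absolute, and $\|\cdot\|$ is the Euclidean norm. The set of balanced allocations is
\[
\X=\Big\{x\ge0:\ \sum_j\mu_{ij}x_{ij}=\lambda_i\ \ (i\in\I),\quad x_{0j}+\sum_ix_{ij}=1\ \ (j\in\J)\Big\}.
\]

\begin{definition}
A cost vector $c\ge0$ is \emph{agreeable} if $c_i\le c_{i'}$ whenever some server $j$ can serve both classes and $\mu_{ij}<\mu_{i'j}/2$.
\end{definition}

Equal costs are always agreeable. Every cost vector is agreeable if the rates of each server are within a factor of two.

\section{Algorithm and Theoretical Guarantees}\label{sec:alg}

\subsection{Workload Inequalities}

Give a class-$i$ job the price $y_i\ge0$ and a slot of server $j$ the price $z_j\ge0$. The mean mismatch between work done and capacity spent is
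\[
N_x(y,z)=\sum_{(i,j)\in\mathcal E}x_{ij}\,|\mu_{ij}y_i-z_j|+\sum_jx_{0j}z_j .
\]
The \emph{workload inequalities} with constant $\kappa$ are
\begin{equation}\label{eq:W}
\sum_i\lambda_iy_i^2\le\kappa\,\big(q\cdot y+\|y\|_\infty\big)\,N_x(y,z)\qquad\text{for all }y,z\ge0 .
\end{equation}
They compare the mean workload $q\cdot y$ with a ratio of variance to drift, as Kingman's bounds do \cite{king}. Let $\R$ be the convex set of pairs $(x,q)$ with $x\in\X$ and $\sum_jx_{ij}\le q_i$ for all $i$ that satisfy \eqref{eq:W} with $\kappa=130$.

\subsection{Algorithm}

The algorithm takes a target $(x,q)$ and a scale $B>0$. Put $\eta=\Gamma^{-10}/(1+B)$. We call the target \emph{regular} if $x\in\X$, every coordinate of $x$ is at least $2\eta$, and
\[
\sum_jx_{ij}\le q_i,\qquad B/\Gamma^2\le q_i\le5B\qquad(i\in\I).
\]
Lemma~\ref{lem:reg} reduces our theorems to regular targets. Let $\pi_{ij}=\mu_{ij}x_{ij}/\lambda_i$ be the share of class $i$ completed by server $j$.

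\subsubsection{Buffers and Options}

Jobs are kept in \emph{buffers}, where they carry weights. Classes and servers are called \emph{agents}. In each slot every server draws one of its \emph{options}, and so does the class of the arriving job, if there is one. The draws are independent. Option $k$ belongs to agent $o(k)$, has base probability $\bar p_k$, and acts on a buffer $a(k)$ with gain $g_k$. An option that acts on no buffer has $g_k=0$. Every server has one such option, called \emph{rest}, which takes the probability left by its other options. We use two layouts.

\emph{Central layout.} Class $i$ has its own buffer, which holds the activities $(i,j)$ with weights $w_{ij}=1$. The class has one option, with gain $\lambda_i$. Server $j$ has an option to serve this buffer, with gain $-\mu_{ij}$ and base probability $x_{ij}$.

\emph{Dispatch layout.} Jobs are sent to a server on arrival and stay there. Split the activities of server $j$ into \emph{groups} according to the values of $\lceil\log_2\mu_{ij}\rceil$ and $\lceil\log_2(q_i/\lambda_i)\rceil$. Each server has fewer than $K=O(\log^2\Gamma)$ groups. A group $\gamma$ has
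\[
\nu_\gamma=2^{\lceil\log_2\mu_{ij}\rceil},\qquad x_\gamma=\sum_{(i,j)\in\gamma}x_{ij},\qquad q_\gamma=\sum_{(i,j)\in\gamma}\pi_{ij}q_i .
\]
The \emph{host} of server $j$ is its group of largest load $x_\gamma$, or idleness if $x_{0j}$ is larger still. The host's load is thus at least $1/K$. For an idle host put $\nu_{\rm host}=0$. A group other than the host is a \emph{guest} if
\begin{equation}\label{eq:guest}
x_\gamma\le\frac1{24K^2},\qquad q_\gamma\le1,\qquad \nu_\gamma\ge\nu_{\rm host}/2 .
\end{equation}
Each group $\gamma$ that is not a guest \emph{owns} a buffer $a$, with $\nu_a=\nu_\gamma$. Guests join the host's buffer, or no buffer if the host is idleness. An activity in buffer $a$ has weight $w_{ij}=\nu_a/\mu_{ij}$. This lies in $[1,2]$ for owners and in $(0,4]$ for guests. Put $w_{ij}=0$ outside buffers.

Class $i$ has an option to route to server $j$, with gain $\lambda_iw_{ij}$ and base probability $\pi_{ij}$. A server has an option for each of its buffers $a$, with gain $-\nu_a$ and base probability $x_a=\sum_{(i,j)\in a}x_{ij}$.

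Each group is served in order of arrival. When a server draws the host's option (rest, for an idle host), it first selects at most one guest group, each with probability $1/(2K)$, and serves that group if it is nonempty. In all other cases, a server that draws a buffer serves the owner if possible, and otherwise any nonempty guest group in that buffer.

\emph{Common definitions.} In both layouts put $q_a=\sum_{(i,j)\in a}\pi_{ij}q_i$. The \emph{nominal} probabilities $p$ are obtained from $\bar p$ by moving mass $\eta/\Gamma$ from each server's rest option to each of its other options. Thus $\bar p/2\le p\le2\bar p$.

A server that draws a buffer and finds no free job stays idle, but records a simulated completion of weight one with probability $|g_k|$. Let $\Delta_a(t)$ be the weight entering buffer $a$ in slot $t$ minus the weight of its recorded completions, real or simulated. Let $G$ be the matrix with columns $g_ke_{a(k)}$. If slot $t$ uses probabilities $p(t)$, then $\Delta(t)$ has conditional mean $Gp(t)$. Also
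\begin{equation}\label{eq:drift}
G\bar p=0,\qquad (Gp)_a\le-\eta/\Gamma^2,\qquad \sigma_a^2:=\sum_{k:\,a(k)=a}|g_k|p_k\le3\sum_{(i,j)\in a}\lambda_i\pi_{ij}w_{ij}\le6 .
\end{equation}

\subsubsection{Response Matrices}

The probabilities are revised once per \emph{period} of $b$ slots, and the algorithm restarts after each \emph{cycle} of $\tau$ periods. Set
\[
b=\lceil B/\Gamma^3\rceil^2,\qquad m_a=10^5(q_a+\sqrt b),\qquad\tau=\lceil\Gamma^{C_0}\rceil,
\]
\[
H=\lceil100\log(\Gamma\tau)\rceil,\qquad L=(36H\beta)^2,\qquad M_a=864H^2\beta^2m_a .
\]
Here $C_0$ is a large absolute constant, and the integer $\beta=O(\log\Gamma)$ is fixed before Lemma~\ref{lem:tree}. For a vector $f$ indexed by buffers, let $\|f\|_{(n)}^2=\sum_a(n\sigma_a^2+1)f_a^2$.

A \emph{response matrix at scale $n$} is a matrix $U_n$, with a row for each option and a column for each buffer, such that the rows of each agent sum to zero and
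\begin{equation}\label{eq:resp}
\|U_n(k,\cdot)\|_{(n)}\le\beta np_k,\qquad\|(\mathrm{Id}+GU_n)(a,\cdot)\|_{(n)}\le\beta m_a\qquad\text{for all }k,a .
\end{equation}
Such a matrix cancels a typical fluctuation over $n$ slots by changing about $np_k$ draws of option $k$, and it leaves about $m_a$ in buffer $a$. Finding one is a second-order cone program.

\subsubsection{Randomized Assignment}

Take response matrices for $n=b2^\ell$, $1\le2^\ell\le\tau$. Let $U(\cdot)$ be the piecewise linear function with $U(0)=0$ and $U(L2^\ell)=U_{b2^\ell}$. Algorithm~\ref{alg} spreads the response to each fluctuation over time according to $U$.

\begin{algorithm}[ht]
\caption{Multiscale scheduling (one cycle, repeated indefinitely)}\label{alg}
\begin{algorithmic}
\FOR{period $s=1,\dots,\tau$}
\STATE $\tilde p(s)\leftarrow p+b^{-1}\sum_{s'<s}\big(U(s-s')-U(s-s'-1)\big)\,\varepsilon(s')$
\STATE Accept $\tilde p(s)$ if $|\tilde p_k(s)-p_k|\le p_k/2$ for all $k$
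\STATE In each slot $t$ of the period, use $p(t)=\tilde p(s)$ if accepted and $p(t)=p$ otherwise
\STATE $\varepsilon(s)\leftarrow\sum_{t\text{ in period }s}\big(\Delta(t)-Gp(t)\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsubsection{Bilinear Bandit Strategy}\label{sec:bandit}

For unknown rewards and horizon $T$, use the central layout with $p=\bar p$, $b=1$ and $\tau=T$. Then $G$ and $\sigma_i^2=2\lambda_i$ do not depend on $x$. Put $B'=B+\|c\|_1$. Let $\mathcal K$ consist of all $x\in\X$ that admit response matrices at all the required scales for some vector $m$ with
\[
m_i\ge\max\Big\{1,\sum_jx_{ij}\Big\},\qquad c\cdot m\le260B'.
\]
These constraints are jointly convex in $(x,m,U_n)$, so $\mathcal K$ is convex and compact.

Epoch $e=1,2,\dots$ has $t_0=\lceil2\cdot10^6H^2\beta^2B'/\min_ic_i\lambda_i\rceil$ warm-up slots followed by $\ell_e=2^e$ main slots. Let $\Lambda(x)=\sum x_{ij}\phi_{ij}\phi_{ij}^\top$ and $\hat r^0=0$. At the start of epoch $e$, choose
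\begin{equation}\label{eq:barrier}
x^e\in\arg\max_{x\in\mathcal K}\ \hat r^{e-1}\cdot x+\alpha_e\log\det\Big(\Lambda(x)+\frac H{\ell_e}\mathrm{Id}\Big),\qquad
\alpha_e=21\sqrt{\frac{JH}{d^2\ell_e}}+\frac{2J}{d^2\ell_e},
\end{equation}
and start a new cycle of Algorithm~\ref{alg} with $x^e$ and its $m$ and $U_n$. Service of class $i$ is only simulated until $Q_i\ge3M_i$ first holds in the epoch. At the end, with $\Lambda_e=\Lambda(x^e)+(H/\ell_e)\mathrm{Id}$, put $\hat r^e_{ij}=\phi_{ij}^\top\hat\theta_e$, where
\[
\hat\theta_e=\frac1{\ell_e}\Lambda_e^{-1}\sum\frac{x^e_{ij}}{p_{ij}(t)}\,\xi_{ij}(t)\,\phi_{ij}.
\]
The sum runs over the assignments made in main slots, and $\xi_{ij}(t)$ is the observed reward.

\subsection{Queue Length, Holding Cost, and Regret Bounds}

\begin{theorem}[Necessity]\label{thm:nec}
Every pair achieved by a clairvoyant policy lies in $\R$.
\end{theorem}

Its proof, in Appendix~\ref{app:nec}, is an elementary flow-balance argument. Our main result is the following converse, proved in Appendix~\ref{app:suf}.

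\begin{theorem}[Sufficiency]\label{thm:suf}
Let $(x,q)\in\R$ and $\max_iq_i\le\Gamma\min_iq_i$. The parameters of Algorithm~\ref{alg} can be chosen so that every allocation $x'$ it achieves satisfies $\sum_{\mathcal E}|x'_{ij}-x_{ij}|\le1/\Gamma$, and:
\begin{enumerate}
\item[(a)] with the central layout, $\bar Q_i=O\big((q_i+1)\log^4\Gamma\big)$ for every class $i$;
\item[(b)] with the dispatch layout, $c\cdot\bar Q=O\big((c\cdot q)\log^8\Gamma\big)$ for all agreeable $c$ simultaneously.
\end{enumerate}
\end{theorem}

Part (b) always bounds the total queue length. If the rates of each server are within a factor of two, it gives $\bar Q_i=O(q_i\log^8\Gamma)$ for every class. Enlarging $\Gamma$ gives any desired accuracy in $x$ at a polylogarithmic price.

\begin{corollary}[Cut form]\label{cor:cut}
Suppose $\mu_{ij}=\mu_j$ on $\mathcal E$. For a set $S$ of classes and servers, let $\lambda(S)$ and $q(S)$ be sums over its classes, and let
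\[
\mathrm{cut}_x(S)=\sum_{(i,j)\text{ with exactly one end in }S}\mu_jx_{ij}+\sum_{j\in S}\mu_jx_{0j}.
\]
Then \eqref{eq:W} is equivalent to $\lambda(S)\le\kappa\,(q(S)+1)\,\mathrm{cut}_x(S)$ for all $S$. Theorems~\ref{thm:nec} and~\ref{thm:suf} therefore hold with these cut conditions.
\end{corollary}

There are infinitely many workload inequalities, and we do not test them exactly. However, a failure to find response matrices exposes a violated one. This leads to the next result, proved in Appendix~\ref{app:opt}.

\begin{theorem}[Approximately optimal scheduling]\label{thm:opt}
Let $1\le c_i\le\Gamma$, let $r$ be known, and let $B$ be attainable. In time polynomial in the input length, one can compute an online policy with long-run reward at least $r^*(B)-1/\Gamma$ and holding cost
\[
O(B\log^8\Gamma)\quad\text{if $c$ is agreeable},\qquad O\big((B+\|c\|_1)\log^4\Gamma\big)\quad\text{for general }c.
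\]
Moreover, in every stabilizable system, one can compute in polynomial time an online policy whose mean response time is within a factor $O(\log^8\Gamma)$ of the minimum.
\end{theorem}

The last policy dispatches each job on arrival, whereas its benchmark may see future arrivals, postpone assignments and migrate jobs. Together these three abilities are thus worth at most a polylogarithmic factor in mean response time.

\begin{theorem}[Regret]\label{thm:learn}
Let $1\le c_i\le\Gamma$ and $T\le\Gamma$, and let $B$ be attainable. The strategy of Section~\ref{sec:bandit} satisfies
\[
R_B(T)=O\Big(d\sqrt{JT\log\Gamma}+\frac{JB'\log^5\Gamma}{\min_ic_i\lambda_i}\Big),\qquad\max_{t\le T}\E[c\cdot Q(t)]=O(B'\log^5\Gamma).
\]
\end{theorem}

The proof is in Appendix~\ref{app:learn}.

\paragraph*{Comparison with \cite{kv}} That paper bounds regret against the fluid optimum by $\tilde O((\sqrt I+d^2)\sqrt T+1/\delta)$ and holding cost by $O(\sqrt{IT}/\delta)$, where $\delta$ is the capacity slack. Theorem~\ref{thm:learn} applies at every attainable budget, including a constant one, and compares with the best policy for the given system at that budget. Unlike the algorithm of \cite{kv}, ours needs the arrival and service rates.

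\section{Examples}\label{sec:ex}

\paragraph{The long chain} Let $I=J\ge3$, and let class $i$ use servers $i$ and $i+1$ cyclically \cite{jg}. Take $\mu_{ij}=\mu=1/(2J)$, $\lambda_i=(1-\epsilon)\mu$ with $0<\epsilon\le1/2$, and $x_{ij}=(1-\epsilon)/2$. Every nonempty proper set has cut at least $\lambda_i$, and the full set has cut $J\mu\epsilon$. So $q_i=1+1/(J\epsilon)$ meets the cut conditions, and a total queue length of $O((J+1/\epsilon)\log^4J)$ is attainable. Full flexibility gives order $J+1/\epsilon$. Two servers per class thus come within $O(\log^4J)$ of full flexibility, uniformly in $\epsilon$.

\paragraph{A logarithmic factor is necessary} Take one class with $\lambda=1/2$ and two servers of rate $1/3$. The pair with $x_{11}=1$, $x_{12}=1/2$ and $q=2$ lies in $\R$. An online policy with mean queue length $q'$ has $Q\le2q'$ at least half of the time. Whenever server 1 works, with probability $1/6$ it completes a job and nothing arrives. Its idle fraction is therefore at least $6^{-2q'}/(4q'+2)$. Matching $x$ within $1/\Gamma$ forces $q'=\Omega(\log\Gamma)$.

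\paragraph{Part (b) needs a condition on the costs} Take one server and two classes, with rates $(1/2,\epsilon^2)$, loads $(1-2\epsilon,\epsilon)$, and small $\epsilon$. Then $N_x(y,z)\ge\epsilon\max_i\mu_iy_i$, so $q=(1/\epsilon,\epsilon)$ satisfies \eqref{eq:W} with $\kappa=1$. For $c=(2,\epsilon^{-2})$ we have $c\cdot q=3/\epsilon$. But the holding cost is then the mean unfinished work, which is $\Omega(\epsilon^{-2})$ under every policy by the Pollaczek--Khinchine formula. Here one may take $\Gamma=\epsilon^{-3}$.

\section{Conclusion}\label{sec:conc}

One-dimensional workload bounds determine the achievable performance of parallel-server queues up to a polylogarithmic factor that is independent of the load. They also lead to efficient scheduling and learning algorithms, although our constants and exponents are too large for direct use. We do not obtain a purely multiplicative approximation when much slower jobs are also more expensive. The last example shows that this case needs constraints beyond \eqref{eq:W}.

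\begin{thebibliography}{99}
\bibitem{kv} J. Kim and M. Vojnovi\'c, ``Learning to schedule in parallel-server queues with stochastic bilinear rewards,'' arXiv:2112.06362.
\bibitem{hsu} W.-K. Hsu, J. Xu, X. Lin, and M. R. Bell, ``Integrated online learning and adaptive control in queueing systems with uncertain payoffs,'' \emph{Oper. Res.}, 2022.
\bibitem{cm} E. G. Coffman and I. Mitrani, ``A characterization of waiting time performance realizable by single-server queues,'' \emph{Oper. Res.}, 1980.
\bibitem{bpt} D. Bertsimas, I. Paschalidis, and J. Tsitsiklis, ``Optimization of multiclass queueing networks: Polyhedral and nonlinear characterizations of achievable performance,'' \emph{Ann. Appl. Probab.}, 1994.
\bibitem{kk} S. Kumar and P. R. Kumar, ``Performance bounds for queueing networks and scheduling policies,'' \emph{IEEE Trans. Autom. Control}, 1994.
\bibitem{gn} K. Glazebrook and J. Ni\~no-Mora, ``Parallel scheduling of multiclass M/M/m queues: Approximate and heavy-traffic optimization of achievable performance,'' \emph{Oper. Res.}, 2001.
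\bibitem{kl} F. P. Kelly and C. N. Laws, ``Dynamic routing in open queueing networks: Brownian models, cut constraints and resource pooling,'' \emph{Queueing Syst.}, 1993.
\bibitem{hl} J. M. Harrison and M. L\'opez, ``Heavy traffic resource pooling in parallel-server systems,'' \emph{Queueing Syst.}, 1999.
\bibitem{bw} S. Bell and R. Williams, ``Dynamic scheduling of a parallel server system in heavy traffic with complete resource pooling: Asymptotic optimality of a threshold policy,'' \emph{Electron. J. Probab.}, 2005.
\bibitem{ak} B. Ata and S. Kumar, ``Heavy traffic analysis of open processing networks with complete resource pooling: Asymptotic optimality of discrete review policies,'' \emph{Ann. Appl. Probab.}, 2005.
\bibitem{xie} R. Xie, Z. Scully, R. Righter, and I. Grosof, ``Optimal scheduling in generalized switch in heavy traffic,'' arXiv:2609.17735.
\bibitem{vm} S. M. Varma and S. T. Maguluri, ``Transportation polytope and its applications in parallel server systems,'' arXiv:2108.13167.
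\bibitem{aghs} B. Ata, J. Guang, J. M. Harrison, and N. Si, ``Diffusion-based policies for dynamic control of stochastic processing networks,'' arXiv:2608.14289.
\bibitem{agk} S. Anand, N. Garg, and A. Kumar, ``Resource augmentation for weighted flow-time explained by dual fitting,'' in \emph{SODA}, 2012.
\bibitem{bf} N. Bansal and O. Feldheim, ``The power of two choices in graphical allocation,'' in \emph{STOC}, 2022.
\bibitem{racke} H. R\"acke, ``Minimizing congestion in general networks,'' in \emph{FOCS}, 2002; ``Optimal hierarchical decompositions for congestion minimization in networks,'' in \emph{STOC}, 2008.
\bibitem{oke} O. Okechukwu, ``Sharper bounds for graphical two-choice allocation,'' arXiv:2611.01369.
\bibitem{gkm} P. Goulart, E. Kerrigan, and J. Maciejowski, ``Optimization over state feedback policies for robust control with constraints,'' \emph{Automatica}, 2006.
\bibitem{aa} N. Avrahami and Y. Azar, ``Minimizing total flow time and total completion time with immediate dispatching,'' in \emph{SPAA}, 2003.
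\bibitem{carr} R. Carr, L. Fleischer, V. Leung, and C. Phillips, ``Strengthening integrality gaps for capacitated network design and covering problems,'' in \emph{SODA}, 2000.
\bibitem{fgmz} D. Foster, C. Gentile, M. Mohri, and J. Zimmert, ``Adapting to misspecification in contextual bandits,'' in \emph{NeurIPS}, 2020.
\bibitem{slx} D. Simchi-Levi and Y. Xu, ``Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability,'' \emph{Math. Oper. Res.}, 2022.
\bibitem{king} J. F. C. Kingman, ``Some inequalities for the queue GI/G/1,'' \emph{Biometrika}, 1962.
\bibitem{jg} W. Jordan and S. Graves, ``Principles on the benefits of manufacturing process flexibility,'' \emph{Manag. Sci.}, 1995.
\bibitem{frt} J. Fakcharoenphol, S. Rao, and K. Talwar, ``A tight bound on approximating arbitrary metrics by tree metrics,'' \emph{J. Comput. Syst. Sci.}, 2004.
\bibitem{gupta} A. Gupta, ``Steiner points in tree metrics don't (really) help,'' in \emph{SODA}, 2001.
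\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:nec}}\label{app:nec}

All averages are taken along horizons $T$ that define the achieved pair $(x,q)$. A queue grows by at most one per slot, so $\E Q_i(T)\ge\epsilon T$ would force $\sum_{t\le T}\E Q_i(t)\ge\epsilon^2T^2/2$. Hence $\E Q_i(T)/T\to0$, which gives $x\in\X$. Averaging $\sum_jX_{ij}(t)\le Q_i(t)$ gives $\sum_jx_{ij}\le q_i$.

Fix $y\ne0$ and $z$, and write $N=N_x(y,z)$. The variables $y\cdot(A(t)-\lambda)$ are i.i.d., centered and bounded by $\|y\|_\infty$. By Cauchy--Schwarz and $\sum_i\lambda_i\le1/2$, their variance satisfies $v\ge\frac12\sum_i\lambda_iy_i^2$. Put $u=q\cdot y+\|y\|_\infty$ and $n=\lceil64u^2/v\rceil\le65u^2/v$. A sum $Z$ of $n$ of these variables has
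\[
\E Z^4\le3n^2v^2+nv\|y\|_\infty^2\le4n^2v^2 .
\]
By H\"older's inequality, $\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}\ge\sqrt{nv}/2$.

Next let
\[
F(t)=\sum_{ij}(\mu_{ij}y_i-z_j)X_{ij}(t)-\sum_jz_jX_{0j}(t)=\sum_{ij}\mu_{ij}y_iX_{ij}(t)-\sum_jz_j .
\]
The limiting average of $\E|F(t)|$ is at most $N$. That of $\E F(t)$ is $\bar F=\lambda\cdot y-\sum_jz_j$, so $|\bar F|\le N$. Over the window $t\le s<t+n$,
\[
\sum_sy\cdot(A(s)-\lambda)=y\cdot(Q(t+n)-Q(t))+\sum_s(F(s)-\bar F)+\sum_{s,i}y_i\Big(D_i(s)-\sum_j\mu_{ij}X_{ij}(s)\Big).
\]
The last sum has mean zero given the whole arrival sequence. Condition on that sequence, take absolute values and expectations, and average over $t\le T-n$. This gives $\sqrt{nv}/2\le2u+2nN$. Since $2u\le\sqrt{nv}/4$,
\[
N\ge\frac18\sqrt{\frac vn}\ge\frac v{8\sqrt{65}\,u}\ge\frac{\sum_i\lambda_iy_i^2}{130\,u}.
\]
This is \eqref{eq:W}. \qed

\section{Proof of Theorem~\ref{thm:suf}}\label{app:suf}

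\subsection{Proof outline}

Lemma~\ref{lem:layout} transfers the workload inequalities from classes to buffers. Lemma~\ref{lem:tree} is the central step: it shows that these scalar inequalities yield a single response matrix that controls all buffers at once. Lemma~\ref{lem:track} combines the matrices across time scales. Lemma~\ref{lem:perf} converts this control into queue-length bounds, and Lemma~\ref{lem:reg} removes the regularity assumption.

\subsection{From workload inequalities to response matrices}

For prices $h\ge0$ on buffers and $\zeta\ge0$ on agents, consider the condition
\begin{equation}\label{eq:H}
\sum_a\sigma_a^2h_a^2\le(m\cdot h)\,\N(h,\zeta),\qquad\N(h,\zeta):=\sum_kp_k\,\big|\,|g_k|h_{a(k)}-\zeta_{o(k)}\big| .
\end{equation}

\begin{lemma}\label{lem:layout}
Fix a regular target and either layout. From any $(h,\zeta)$ one can compute $(y,z)$ such that \eqref{eq:W} for this $(y,z)$, with $\kappa=520$, implies \eqref{eq:H}.
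\end{lemma}

\begin{proof}
Put $f_{ij}=w_{ij}h_a$ if $(i,j)$ is in buffer $a$, and $f_{ij}=0$ if it is in none. Let $y_i=\sum_j\pi_{ij}f_{ij}$ and $z_j=\zeta_j$. Let $\N_1$ and $\N_2$ be the class and server parts of $\N$, computed with $\bar p$ in place of $p$. Then $\N_1+\N_2\le2\N$.

The mean absolute deviation about the mean is at most twice that about any point. This gives the first relation below, and the second holds by definition:
\[
\sum_{ij}\lambda_i\pi_{ij}|f_{ij}-y_i|\le2\N_1,\qquad\sum_{ij}x_{ij}|\mu_{ij}f_{ij}-z_j|+\sum_jx_{0j}z_j=\N_2 .
\]
Since $\mu_{ij}x_{ij}=\lambda_i\pi_{ij}$, the triangle inequality yields $N_x(y,z)\le4\N$.

In the dispatch layout, the inflow $\lambda_i\pi_{ij}w_{ij}$ of an activity in buffer $a$ equals $\nu_ax_{ij}$, and the guests together have less load than their host. So in both layouts at least half of each buffer's inflow comes from activities with $w_{ij}\ge1$. Using \eqref{eq:drift}, $0\le f_{ij},y_i\le4\|h\|_\infty$ and $q\cdot y\le4\sum_aq_ah_a$, we get
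\begin{align*}
\sum_a\sigma_a^2h_a^2&\le6\sum_{ij}\lambda_i\pi_{ij}f_{ij}^2=6\sum_i\lambda_iy_i^2+6\sum_{ij}\lambda_i\pi_{ij}(f_{ij}-y_i)^2\\
&\le96\cdot520\Big(\sum_aq_ah_a+\|h\|_\infty\Big)\N+96\|h\|_\infty\,\N\le(m\cdot h)\,\N .\qedhere
\end{align*}
\end{proof}

We use the tree embedding theorem of Fakcharoenphol, Rao and Talwar \cite{frt}, with Steiner points removed as in \cite{gupta}. Given a metric $\mathrm d$ on $P\ge2$ points and nonnegative weights $\omega$ on pairs, one can find in polynomial time a tree on these points, with each edge as long as the distance between its ends, whose path metric $\mathrm d_{\mathcal T}$ satisfies
\[
\sum\omega_{uu'}\,\mathrm d_{\mathcal T}(u,u')\le O(\log P)\sum\omega_{uu'}\,\mathrm d(u,u').
\]
Fix an integer $\beta=O(\log\Gamma)$, $\beta\ge8$, such that this factor is at most $\beta/8$ for all $P\le\Gamma^3$.

\begin{lemma}\label{lem:tree}
Let $m_a\ge1$ for all $a$. If \eqref{eq:H} holds for all $h,\zeta\ge0$, then response matrices exist at every scale $n$, even with $\beta/2$ in place of $\beta$. In general, one can find in polynomial time either a response matrix or a pair violating \eqref{eq:H}.
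\end{lemma}

\begin{proof}
Let $s_a=\sqrt{n\sigma_a^2+1}$. Multiply column $a$ of both $U_n$ and $\mathrm{Id}+GU_n$ by $s_a$, and call the resulting rows $\mathbf u_k$ and $\mathbf r_a$. We must solve
\[
\sum_{k:\,o(k)=o}\mathbf u_k=0,\qquad\mathbf r_a-\sum_{k:\,a(k)=a}g_k\mathbf u_k=s_ae_a,\qquad\|\mathbf u_k\|\le\tfrac\beta2np_k,\qquad\|\mathbf r_a\|\le\tfrac\beta2m_a .
\]
Call buffers and agents \emph{nodes}. By the separation theorem, a solution exists if and only if every family of vectors $\bh_u$, one for each node, satisfies
\begin{equation}\label{eq:dual}
\sum_as_a\langle\bh_a,e_a\rangle\le\frac\beta2\Psi,\qquad\Psi:=\sum_am_a\|\bh_a\|+n\sum_kp_k\big\|\,|g_k|\bh_{a(k)}-\bh_{o(k)}\big\| .
\end{equation}
We may write $|g_k|$ here because the gains of one agent share a sign, which can be absorbed into its vector.

Write $\bh_u=\rho_u\hat\bh_u$ with $\rho_u\ge0$ and $\|\hat\bh_u\|=1$. Place node $u$ at the point $\hat\bh_u$, and add the origin as a further point. For option $k$, let $\alpha_k\ge\alpha_k'$ be the two numbers $|g_k|\rho_{a(k)}$ and $\rho_{o(k)}$, and let $u_k,u'_k$ be the corresponding nodes. An option without a buffer has $u_k=o(k)$ and $\alpha'_k=0$. For a metric $\mathrm d$ on the points, put
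\[
\Psi(\mathrm d)=\sum_am_a\rho_a\,\mathrm d(a,0)+n\sum_kp_k\big[(\alpha_k-\alpha'_k)\,\mathrm d(u_k,0)+\alpha'_k\,\mathrm d(u_k,u'_k)\big].
\]
Unit vectors satisfy $\|\alpha\hat\bh-\alpha'\hat\bh'\|^2=(\alpha-\alpha')^2+\alpha\alpha'\|\hat\bh-\hat\bh'\|^2$. Hence $\Psi(\mathrm d)\le2\Psi$ for the Euclidean metric, and the embedding theorem gives a tree with $\Psi(\mathrm d_{\mathcal T})\le\beta\Psi/4$.

Root the tree at the origin. For a tree edge $\ell$, let $\mathbf w_\ell$ be the vector from parent to child, and let $S_\ell$ be the set of nodes below the edge. Then $\hat\bh_u=\sum_{\ell:\,u\in S_\ell}\mathbf w_\ell$. Define scalar prices $(h^\ell,\zeta^\ell)$ equal to $\rho_u$ on $S_\ell$ and zero elsewhere. By Cauchy--Schwarz,
\[
\sum_as_a\langle\bh_a,e_a\rangle=\sum_\ell\sum_as_ah_a^\ell\langle\mathbf w_\ell,e_a\rangle\le\sum_\ell\|\mathbf w_\ell\|\,\|h^\ell\|_{(n)} .
\]
Condition \eqref{eq:H} gives
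\[
\|h\|_{(n)}\le\sqrt{(m\cdot h)\,n\N(h,\zeta)}+\|h\|\le2\big(m\cdot h+n\N(h,\zeta)\big).
\]
For indicators $\chi,\chi'$ we have $|\alpha\chi-\alpha'\chi'|\le(\alpha-\alpha')\chi+\alpha'|\chi-\chi'|$ when $\alpha\ge\alpha'\ge0$. Also, the lengths of the edges separating two points sum to their tree distance. Therefore
\[
\sum_\ell\|\mathbf w_\ell\|\big(m\cdot h^\ell+n\N(h^\ell,\zeta^\ell)\big)\le\Psi(\mathrm d_{\mathcal T}).
\]
The last three displays prove \eqref{eq:dual}.

For the algorithmic claim, minimize the factor that replaces $\beta$ in \eqref{eq:resp}, solving this cone program and its dual to within a factor less than two. We obtain either a response matrix or vectors violating \eqref{eq:dual}. In the second case, one of the pairs $(h^\ell,\zeta^\ell)$ violates \eqref{eq:H}.
\end{proof}

\subsection{Combining the time scales}

Count slots from the start of a cycle. Let $Y(t)=\sum_{t'\le t}\Delta(t')-tGp$, and let $\Pi_a(t)$ be the number of servers that draw buffer $a$ in slot $t$. Let $Y_a^*$ be the maximum of $|Y_a(t)|$ and $\Pi_a(t)$ over the cycle.

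\begin{lemma}\label{lem:track}
Suppose that the response matrices exist, and that $m_a$ is at least $\sqrt b$ and at least the total nominal probability of the server options acting on $a$. Given the history before the cycle:
\begin{enumerate}
\item[(i)] with probability at least $1-\Gamma^{-90}$, all proposals are accepted and $Y_a^*\le M_a$ for all $a$;
\item[(ii)] $\E(Y_a^*)^2\le M_a^2$ for all $a$;
\item[(iii)] $|\E p_k(t)-p_k|\le\Gamma^{-20}p_k$ for all $k$ and $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A tail bound.} Given the past, $\Delta(t)$ is a sum of independent vectors, one for the arrival and one for each server. Each has at most one nonzero entry, of size at most 4. Since $p(t)\le3p/2$ always, the second moments of their inner products with a vector $f$ sum to at most $6\sum_a\sigma_a^2f_a^2$.

Consider a martingale $\sum_t\langle f_t,\Delta(t)-Gp(t)\rangle$ whose deterministic coefficients satisfy
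\begin{equation}\label{eq:coef}
\|f_t\|_\infty\le\rho,\qquad\sum_t\sum_a\sigma_a^2f_{t,a}^2\le H\rho^2 .
\end{equation}
Use $e^u\le1+u+u^2$ for $|u|\le1$, with exponential parameter $\pm1/(4\rho)$, and the maximal inequality for nonnegative supermartingales. For $\alpha\ge1$ this gives
\begin{equation}\label{eq:tail}
\PP(\text{the martingale ever exceeds }6\alpha H\rho\text{ in absolute value})\le2e^{3H/8-3\alpha H/2}\le2e^{-\alpha H}.
\end{equation}

\emph{Three applications.} The function $U$ has at most $H$ linear pieces. Assign the scale $n=b$ to the first piece and $n=b2^\ell$ to the piece $[L2^\ell,L2^{\ell+1}]$. A piece of scale $n$ covers $Ln$ slots. So \eqref{eq:coef} holds whenever $\|f_t\|_{(n)}\le\rho/\sqrt L$ on every piece.

First, \eqref{eq:resp} and $\|\cdot\|_{(n)}\le\|\cdot\|_{(2n)}$ show that the coefficients of $\tilde p_k(s)-p_k$ satisfy $\|f_t\|_{(n)}\le3\beta p_k/L$. Taking $\rho=3\beta p_k/\sqrt L$ gives $6H\rho=p_k/2$.

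Second, consider
\[
\tilde Y(s)=\sum_{s'\le s}\big(\mathrm{Id}+GU(s-s')\big)\varepsilon(s').
\]
The coefficients of $\tilde Y_a(s)$ satisfy $\|f_t\|_{(n)}\le\beta m_a$, by \eqref{eq:resp}, convexity of the norm, and $\|e_a\|_{(b)}\le\sqrt{7b}\le\beta m_a$. Taking $\rho=\beta m_a\sqrt L$ gives $6H\rho=M_a/4$.

Third, the same $\rho$ works for the partial sums of $\Delta_a(t)-(Gp(t))_a$ within one period.

Let $\Xi_a$ be the largest absolute value of these partial sums and of the $\tilde Y_a(s)$ over the cycle. By \eqref{eq:tail}, $\PP(\Xi_a>\alpha M_a/4)\le4\tau e^{-\alpha H}$ for $\alpha\ge1$, so $\E\Xi_a^4\le2(M_a/4)^4$. Moreover $\E e^{\Pi_a(t)}\le e^{3m_a}$. Thus $\Pi_a$ exceeds $M_a/4$ during a given period with probability at most $be^{3m_a-M_a/4}\le e^{-H}$, where we used $b\le m_a^2$.

Call the cycle \emph{good} if all proposals are accepted and $\Xi_a,\Pi_a(t)\le M_a/4$ throughout. There are at most $3\Gamma^2$ options and $\Gamma^2$ buffers, so
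\[
\PP(\text{not good})\le11\tau\Gamma^2e^{-H}\le(\Gamma\tau)^{-90}.
\]

\emph{Conclusion.} By the definition of the proposals,
\[
\tilde Y(s)-\tilde Y(s-1)=\varepsilon(s)+bG(\tilde p(s)-p).
\]
So $Y$ has the same increment as $\tilde Y$ over an accepted period, and it has increment $\varepsilon(s)$ over a rejected one. The conditional drift is constant within a period. Hence $Y_a$ stays within $2\Xi_a$ of the linear interpolation of its values at the ends of the period.

On a good cycle this gives $Y_a^*\le3M_a/4$, which proves (i). On every cycle it gives $Y_a^*\le\max\{J,6\tau\Xi_a\}$. By Cauchy--Schwarz, cycles that are not good contribute at most $M_a^2/16$ to $\E(Y_a^*)^2$, which proves (ii).

Finally, $\tilde p_k(s)-p_k$ has mean zero and variance at most $54H\beta^2p_k^2/L\le p_k^2$. It equals $p_k(t)-p_k$ in an accepted period, and the latter is zero in a rejected one. Cauchy--Schwarz gives (iii).
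\end{proof}

\subsection{Proof of the theorem}

\begin{lemma}\label{lem:perf}
Let $(x,q)$ be regular, and suppose that the response matrices exist. Then Algorithm~\ref{alg} satisfies bound (a) or (b) of Theorem~\ref{thm:suf}, according to the layout. Every allocation $x'$ it achieves satisfies $\sum_{\mathcal E}|x'_{ij}-x_{ij}|\le\Gamma^{-6}$.
\end{lemma}

\begin{proof}
The server options acting on a buffer have total nominal probability at most $2q_i$ in the central layout and at most 1 in the dispatch layout. So Lemma~\ref{lem:track} applies.

\emph{Buffers.} Let $W_a(t)$ be the weight in buffer $a$. If every server that draws $a$ finds a job, then $W_a$ changes by $\Delta_a(t)$. Otherwise $W_a(t+1)\le\Pi_a(t)+4$. Put $Z=3Y_a^*+4$. Considering the last slot of the second kind, we obtain
\[
W_a(t+1)\le\max\{W_a(1)+t(Gp)_a+Y_a^*,\ Z\},\qquad\E Z^2\le16M_a^2 .
\]
We have $m_a\le\Gamma^3(1+B)$ and $b\ge(1+B)^2/(4\Gamma^6)$. By \eqref{eq:drift}, if $C_0$ is large enough,
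\[
b\tau\,|(Gp)_a|\ge\frac{\tau(1+B)}{4\Gamma^{18}}\ge8M_a .
\]
The factor $1+B$ cancels here, which is why $\tau$ and $H$ do not depend on the load.

Let $V=(W_a-8M_a)^+$ at the start of a cycle, and let $V'$ be its value at the start of the next. Then $V'\le(V+Z-8M_a)^+$, so
\[
\E V'^2\le\E V^2-8M_a\,\E V+80M_a^2 .
\]
Summing over cycles shows that $\E V$ averages at most $10M_a$. Within a cycle, $W_a\le V+8M_a+Z$. Hence the long-run average of $\E W_a(t)$ is at most
\begin{equation}\label{eq:buf}
22M_a=O\big((q_a+1+B/\Gamma^3)\log^4\Gamma\big).
\end{equation}
In the central layout this is (a), because $B/\Gamma^3\le q_i$.

\emph{Guests.} For a guest group $\gamma$, let $V(t)$ now be the sum of $\nu_\gamma/\mu_{ij}\in[1,2]$ over its jobs, and put $\omega=\nu_\gamma/(8K^2)$. The host's option always has probability at least $1/(4K)$. So the conditional mean decrement of $V$ is at least $\omega$ whenever $V>0$. The conditional mean increment is at most $\frac32\nu_\gamma x_\gamma\le\omega/2$. Therefore
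\[
\E[V(t+1)^2-V(t)^2]\le-\omega\,\E V(t)+2\,\E[\text{increment}+\text{decrement}].
\]
Total decrements never exceed total increments, so $\E V(t)$ averages at most 2.

\emph{From groups to classes.} Suppose that a group holds at most $\bar Z$ jobs on average, and that its oldest job completes with conditional probability at least $\psi$ in each slot. A job that finds $Z'$ jobs in the group stays at most $(Z'+1)/\psi$ slots in expectation. A job joins activity $(i,j)$ with conditional probability at most $\frac32\mu_{ij}x_{ij}$ in each slot. Summing sojourn times, the average number of jobs of this activity is at most $\frac32\mu_{ij}x_{ij}(\bar Z+1)/\psi$.

For a guest we may take $\psi=\nu_\gamma/(16K^2)$, which gives at most $72K^2x_{ij}$ jobs. For the owner $\gamma$ of buffer $a$ we may take $\psi=x_a\nu_a/8$. Each guest adds at most 1 to $q_a$, so \eqref{eq:buf} bounds the average number of jobs by $O(\log^4\Gamma)$ times
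\begin{equation}\label{eq:owner}
\frac{x_{ij}}{x_\gamma}\Big(q_\gamma+\frac B{\Gamma^3}+k_\gamma\Big),\qquad k_\gamma=\begin{cases}K&\text{if $\gamma$ is the host},\\1&\text{otherwise}.\end{cases}
\end{equation}
Within a group, $\pi_{ij}q_i/x_{ij}=\mu_{ij}q_i/\lambda_i$ varies by a factor of at most 4. So the first term of \eqref{eq:owner} is at most $4\pi_{ij}q_i$. The second term is at most $q_i/J$.

The third term is at most $K^2x_{ij}$ for a host. Any other owner fails a condition in \eqref{eq:guest}. If it fails the first, the term is at most $24K^2x_{ij}$. If it fails the second, the term is at most the first term. If it fails the third, the host is a group and $\nu_\gamma\le\nu_{\rm host}/4$. Then $\mu_{ij}<\mu_{i'j}/2$ for all $(i,j)$ in $\gamma$ and $(i',j)$ in the host. For agreeable $c$, it follows that
\[
\sum_{(i,j)\in\gamma}c_i\frac{x_{ij}}{x_\gamma}\le\min_{(i',j)\in\rm host}c_{i'}\le K\sum_{(i',j)\in\rm host}c_{i'}x_{i'j}.
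\]
Each server has fewer than $K$ such groups. Now weight all the bounds by $c_i$ and sum, using $\sum_j\pi_{ij}=1$ and $\sum_jx_{ij}\le q_i$. We obtain $c\cdot\bar Q=O(K^2\log^4\Gamma)\,c\cdot q$, which is (b).

\emph{Allocation.} Lemma~\ref{lem:track}(iii) gives $x'_{ij}\le x_{ij}+2\Gamma^{-10}$. In the central layout this is because every assignment requires a draw. In the dispatch layout it is because completions cannot exceed routed arrivals. Since $x$ and $x'$ both lie in $\X$,
\[
\sum_j\mu_{ij}|x'_{ij}-x_{ij}|=2\sum_j\mu_{ij}(x'_{ij}-x_{ij})^+\le4\Gamma^{-9}.
\]
Summing over $i$ and using $\mu_{ij}\ge1/\Gamma$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:reg}
Let $(x,q)\in\R$ and $\|q\|_1\le B$. There is $\hat x\in\X$ such that every $x'$ in the affine hull of $\X$ with $\|x'-\hat x\|_\infty\le\eta$ has all coordinates at least $2\eta$ and satisfies
\[
x'\ge x/4,\qquad\sum_jx'_{ij}\le2q_i,\qquad\sum_{\mathcal E}|x'_{ij}-x_{ij}|\le3\Gamma^{-3}.
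\]
In particular, $(x',q')$ satisfies \eqref{eq:W} with $\kappa=520$ for all $q'\ge q$.
\end{lemma}

\begin{proof}
Let $\delta=\max_{x''\in\X}\min_jx''_{0j}$. By linear programming duality, there is a probability vector $z$ such that $y_i=\min_{j:(i,j)\in\mathcal E}z_j/\mu_{ij}$ satisfies $\lambda\cdot y=1-\delta$. Since $\mu_{ij}y_i\le z_j$, we have $N_x(y,z)=\delta$. If $\delta\le1/2$, then $\|y\|_\infty\ge1$, and \eqref{eq:W} gives $1/\Gamma\le130(1+B)\delta$. So in all cases $\delta\ge\Gamma^{-2}/(1+B)$.

Splitting each class equally among its servers puts load at most $\Gamma/2$ on a server, and at least $\Gamma^{-2}$ on each activity. Mix this split, with weight $\delta/\Gamma$, into an allocation of slack $\delta$. The result is $x^0\in\X$ with all coordinates at least $\delta/\Gamma^3$.

Put $\hat x=(1-\Gamma^{-4})x+\Gamma^{-4}x^0$. Its coordinates are at least $\Gamma\eta$, and $\sum_{\mathcal E}|\hat x_{ij}-x_{ij}|\le2\Gamma^{-3}$. The claims follow from $x'\ge\hat x/2$ and $q_i\ge\lambda_i\ge1/\Gamma$.
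\end{proof}

To prove Theorem~\ref{thm:suf}, take $B=\|q\|_1$, so that $q_i\ge B/\Gamma^2$. By Lemma~\ref{lem:reg}, the target $(\hat x,2q)$ is regular and satisfies \eqref{eq:W} with $\kappa=520$. Lemmas~\ref{lem:layout} and~\ref{lem:tree} provide its response matrices, and Lemma~\ref{lem:perf} gives the result. \qed

\section{Proof of Corollary~\ref{cor:cut}}

The prices $y_i=\mathbf 1\{i\in S\}$ and $z_j=\mu_j\mathbf 1\{j\in S\}$ in \eqref{eq:W} give the cut condition. Conversely, let $S_t=\{i:y_i>t\}\cup\{j:z_j/\mu_j>t\}$, so that $N_x(y,z)=\int_0^\infty\mathrm{cut}_x(S_t)\,dt$. Minkowski's inequality, the cut conditions and Cauchy--Schwarz give
\[
\Big(\sum_i\lambda_iy_i^2\Big)^{1/2}\le\int_0^{\|y\|_\infty}\sqrt{\lambda(S_t)}\,dt\le\big(\kappa\,(q\cdot y+\|y\|_\infty)\,N_x(y,z)\big)^{1/2}.
\]
This is \eqref{eq:W}. \qed

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

Use the dispatch layout for the first bound and the central layout for the second. Run the central-cut ellipsoid method \cite{gls} on pairs $(x',q')$ with $x'$ in the affine hull of $\X$. At each center, proceed as follows.

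If the center is not regular or has $c\cdot q'>5B$, cut with the violated linear constraint. Otherwise build its layout and apply Lemma~\ref{lem:tree} at each scale. If this returns a violation of \eqref{eq:H}, Lemma~\ref{lem:layout} gives prices $(y,z)$ that violate \eqref{eq:W} with $\kappa=520$. For fixed prices, that inequality bounds a product of two nonnegative affine functions from below. It therefore defines a convex set, and we cut with a separating hyperplane. If all response matrices are found, \emph{accept} the center and cut away the points of smaller reward. At the end, output the accepted center of largest reward.

Let $(x,q)$ be achieved, with $c\cdot q\le B$. It lies in $\R$ by Theorem~\ref{thm:nec}. Put $\hat q_i=q_i+B/(Ic_i)$, take $\hat x$ from Lemma~\ref{lem:reg}, and consider the pairs with
\[
\|x'-\hat x\|_\infty\le\eta,\qquad2\hat q\le q'\le\tfrac52\hat q .
\]
They are regular, have $c\cdot q'\le5B$, and satisfy \eqref{eq:W} with $\kappa=520$. Only a reward cut can remove one of them. They include a relative ball of radius $\eta$, and the initial radius is $O(\Gamma(1+B))$. So one of them is removed within a number of steps polynomial in $I$, $J$, $\log\Gamma$ and $\log(1+B)$. The output therefore has reward at least $r\cdot x-3\Gamma^{-3}$, and Lemma~\ref{lem:perf} gives the stated bounds.

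For mean response time, take $c_i=1$ and $r=0$. Double $B$, starting from the lower bound $1/\Gamma$, until a center is accepted. This happens at the latest when $B$ first exceeds the optimum. The logarithm of the optimum is polynomial in the input length, by Kingman's bound for a static allocation of maximal slack. \qed

\section{Proof of Theorem~\ref{thm:learn}}\label{app:learn}

Let $(x,q)$ be achieved, with $c\cdot q\le B$. By Theorem~\ref{thm:nec}, condition \eqref{eq:H} holds with $m_i=260(q_i+1)$. So $x\in\mathcal K$ by Lemma~\ref{lem:tree}. It suffices to compete with a maximizer $x^*$ of $r\cdot x$ over $\mathcal K$. Write $\mathrm{gap}(x)=r\cdot(x^*-x)$.

\emph{Queues.} Apply Lemma~\ref{lem:track} to each epoch, noting that now $Gp=0$. Since $\lambda_it_0\ge6M_i$, at least $3M_i$ class-$i$ jobs arrive during the warm-up, except with probability $e^{-H}$. Once real service starts, $Q_i$ stays within $2M_i$ of its value at that time. Indeed, by induction, $Q_i\ge M_i\ge\Pi_i$, so every draw finds a job and $Q_i$ follows the increments of $Y_i$.

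Thus, with probability at least $1-\Gamma^{-80}$, every draw of a buffer in a main slot is a real assignment, and $Q_i$ never exceeds its value at the start of the epoch by more than $6M_i$. There are $O(\log T)$ epochs, each has $c\cdot M=O(B'\log^4\Gamma)$, and $c\cdot Q(t)\le\Gamma^2$ always. This proves the holding-cost bound.

\emph{Estimation.} For the analysis, attach a reward to every draw of a buffer. This leaves $\hat\theta_e$ unchanged on the event above. Fix an epoch and a feature vector $\phi$, and put $\psi^2=\phi^\top\Lambda_e^{-1}\phi$ and $\ell=\ell_e$. Then $\phi^\top\hat\theta_e$ is a sum of rewards with coefficients
\[
\omega_{ij}(t)=\frac{x^e_{ij}}{\ell\,p_{ij}(t)}\,\phi^\top\Lambda_e^{-1}\phi_{ij},\qquad|\omega_{ij}(t)|\le\frac{2\psi}{\sqrt{H\ell}},\qquad\sum_{t,i,j}p_{ij}(t)\,\omega_{ij}(t)^2\le\frac{2\psi^2}\ell .
\]
The conditional means sum to $\phi^\top\Lambda_e^{-1}\Lambda(x^e)\theta$, which is within $\psi\sqrt{H/\ell}$ of $\phi^\top\theta$. When $|s\omega_{ij}(t)|\le1$, the centered contribution of server $j$ in slot $t$ has conditional moment generating function at most $\exp(3s^2\sum_ip_{ij}(t)\omega_{ij}(t)^2)$. Taking $s=\pm\sqrt{H\ell}/(2\psi)$ gives $|\phi^\top(\hat\theta_e-\theta)|\le6\psi\sqrt{H/\ell}$, except with probability $2e^{-H}$.

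By a union bound and Cauchy--Schwarz, with probability at least $1-\Gamma^{-70}$, every completed epoch and every $x\in\X$ satisfy
\begin{equation}\label{eq:est}
|(\hat r^e-r)\cdot x|\le6\sqrt{\frac{JH\,V_e(x)}{\ell_e}}\le\frac{\alpha_eV_e(x)}{12}+\frac{\alpha_ed^2}4,\qquad V_e(x):=\mathrm{tr}\big(\Lambda_e^{-1}\Lambda(x)\big).
\end{equation}

\emph{Regret.} On this event, we show by induction that
\begin{equation}\label{eq:ind}
|(\hat r^{e-1}-r)\cdot x|\le\tfrac14\mathrm{gap}(x)+\alpha_ed^2\qquad(x\in\mathcal K).
\end{equation}
For $e=1$ this holds because $\alpha_1d^2\ge J$. First-order optimality in \eqref{eq:barrier} and $V_e(x^e)\le d^2$ give $\alpha_eV_e(x)\le\alpha_ed^2+\hat r^{e-1}\cdot(x^e-x)$. With \eqref{eq:ind}, this becomes
\[
\alpha_eV_e(x)+\tfrac34\mathrm{gap}(x^e)\le3\alpha_ed^2+\tfrac54\mathrm{gap}(x).
\]
Substituting into \eqref{eq:est} and using $\alpha_{e+1}\ge\alpha_e/2$ proves \eqref{eq:ind} for $e+1$. Taking $x=x^*$ gives $\mathrm{gap}(x^e)\le4\alpha_ed^2$.

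By Lemma~\ref{lem:track}(iii) and the first step, the expected reward in a main slot is at least $\E[r\cdot x^e]-\Gamma^{-10}$. A warm-up slot loses at most $2J$. Hence
\[
R_B(T)\le O(1)+\sum_e\big(4\alpha_ed^2\ell_e+2Jt_0\big)=O\big(d\sqrt{JTH}+Jt_0\log\Gamma\big),
\]
which is the stated bound. \qed

\end{document}
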